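# The exact smoothness needed to bound the mean integrated squared error by a stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots$ be i.i.d. with unknown density $f$. For $f$ with a uniformly continuous, square integrable second derivative, Martinsek (1992) gave a stopping rule under which the error of a kernel estimate is asymptotic to a preassigned bound $w$, and the sample size is asymptotic to the one needed when $f$ is known. We construct a rule with these properties, almost surely and in every $L^p$, that needs no second derivative. For symmetric unimodal kernels satisfying mild tail conditions, it suffices that the second-order $L^2$ modulus of smoothness of $f$ be $O(h/\log\log(1/h))$. Among regular moduli between $h^2$ and $h$, no sequential procedure has these properties on a class with a modulus of larger order. In particular, for such kernels the problem is solvable on the Sobolev space $H^s$ if and only if $s>1$. The same rule also works, without unimodality of the kernel, for all densities in $H^2$ and all densities of bounded variation that have a jump.

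*AMS subject classifications.* Primary 62G07; secondary 62L12, 62G20.

*Key words and phrases.* Density estimation, stopping rule, asymptotic efficiency, cross-validation, modulus of smoothness.

## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be independent observations from an unknown density $f\in L^2(\mathbb R)$ with characteristic function $\varphi$, and let $\|\cdot\|$ denote the $L^2$ norm. We index kernel estimates by the reciprocal $m=1/h$ of the bandwidth:
$$\hat f_n(x|m)=\frac1n\sum_{i=1}^nK_m(x-X_i),\qquad K_m(x)=mK(mx).$$
Throughout, $K$ is a bounded symmetric probability density with finite variance $k_2$, whose characteristic function satisfies $\sup_t|t\hat K'(t)|<\infty$. The last condition holds if $K$ is unimodal or if $xK(x)$ has bounded variation. Put
$$\kappa=\|K\|^2,\qquad S=\|f\|^2,\qquad B(m)=\|K_m*f-f\|^2 .$$
The integrated squared error $I_n(m)=\|\hat f_n(\cdot|m)-f\|^2$ has expectation (the MISE)
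$$EI_n(m)=B(m)+\frac{\kappa m}{n}-\frac{\|K_m*f\|^2}{n}. \tag{1.1}$$
If $f$ were known, the smallest sample size permitting a MISE of at most $w$ would be
$$n_w^*=\min\{n:\inf_{m>0}EI_n(m)\le w\}. \tag{1.2}$$

Let $\theta=(2\pi)^{-1}\int t^4|\varphi(t)|^2dt$, which equals $\|f''\|^2$ when finite. In that case $m^4B(m)\to k_2^2\theta/4$, so that
$$n_w^*\sim(5/4)^{5/4}k_2^{1/2}\kappa\,\theta^{1/4}w^{-5/4}\qquad(w\to0). \tag{1.3}$$
Martinsek (1992) based a stopping rule on (1.3) and an estimate of $\theta$. He assumed that $f$ is bounded, that $f''$ is uniformly continuous and square integrable, and that $K$ is $C^3$ with compact support. He proved that the ratio of the stopping time to $n_w^*$, and the ratio of the integrated squared error to $w$, tend to 1 almost surely and in expectation.

When $\theta=\infty$, (1.3) is unavailable, and even the order of $n_w^*$ depends on $f$. The target (1.2) still makes sense, and we ask how much smoothness is needed to reach it. Smoothness will be measured by
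$$\beta(m)=\beta_f(m)=\frac1{2\pi}\int\min\{1,(t/m)^4\}\,|\varphi(t)|^2dt .$$
Up to absolute constants, $\beta(1/h)^{1/2}$ is the second-order $L^2$ modulus of smoothness of $f$ at $h$.

Our rule estimates the minimal MISE directly. Let $W=2K-K*K$, $W_m(x)=mW(mx)$, and
$$U_n(m)=\frac1{n(n-1)}\sum_{i\ne l}W_m(X_i-X_l),\qquad CV_n(m)=\frac{\kappa m}n-U_n(m).$$
Then $EU_n(m)=S-B(m)$, and $CV_n$ is a version of the least squares cross-validation criterion [see Stone (1984)]. Let $\hat m_n$ be its smallest minimizer over $\mathcal M_n=\{i/n:n\le i\le n^2\}$.

It remains to estimate $S$. With $j=\lfloor\log_2n\rfloor$ and integers $k\in[j/5,j]$, define
$$\ell_{jk}=\log j+(k-2j/5)_+^2,\qquad \operatorname{pen}_n(k)=\frac{100}n\Big\{\kappa\,(1+|U_n(n)|)\,2^k\ell_{jk}\Big\}^{1/2},$$
$$\hat S_n=\max_{j/5\le k\le j}\{U_n(2^k)-\operatorname{pen}_n(k)\},\qquad \hat R_n=CV_n(\hat m_n)+\hat S_n .$$
Maximizing a penalized $U$-statistic to estimate $S$ is the method of Laurent (2005). Our weights $\ell_{jk}$ are chosen for the sequential problem. For $w<1/16$, put $n_0(w)=\lceil w^{-5/4}/\log\log(1/w)\rceil$ and
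$$T_w=\text{first }n\ge n_0(w)\text{ such that }\hat R_n\le w. \tag{1.4}$$
The final estimate is $\hat f_{T_w}(\cdot|\hat m_{T_w})$. The procedure depends only on $K$ and $w$.

**Theorem 1.** *Assume one of the following conditions.*

(A) *$\beta(m)=O((m\log\log m)^{-2})$ as $m\to\infty$, $K$ is unimodal, and $\hat K(t)=O(|t|^{-\gamma})$ for some $\gamma>1$.*

(B) *$f$ is bounded, and for some $\Lambda>1$, $\beta(\Lambda m)\le\beta(m)/2$ for all large $m$.*

*Then for every $p\ge1$, as $w\to0$,*
$$T_w/n_w^*\to1\quad\text{a.s.}, \tag{1.5}$$
$$E|T_w/n_w^*-1|^p\to0, \tag{1.6}$$
$$I_{T_w}(\hat m_{T_w})/w\to1\quad\text{a.s.}, \tag{1.7}$$
$$E|I_{T_w}(\hat m_{T_w})/w-1|^p\to0. \tag{1.8}$$

**Remark 1.** The normal, Epanechnikov, biweight and triangular kernels satisfy the kernel conditions in (A). The smoothness condition in (A) holds for every $f\in H^s$ with $s>1$.

Condition (B) is a form of the polished tail condition of Szabó, van der Vaart and van Zanten (2015). It holds for bounded $f$ whenever $\beta(m)\asymp m^{-2s}$ for some $s>0$. The case $s=2$ is $\theta<\infty$, so (B) covers every pair $(K,f)$ in Theorem 1 of Martinsek (1992).

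If $f$ has bounded variation and at least one jump, then $|t\varphi(t)|^2$ is bounded and, by Wiener's theorem, has a positive limiting average. Hence $\beta(m)\asymp m^{-1}$ and (B) holds. The uniform and exponential densities are examples.

The smoothness condition in (A) cannot be relaxed. By a *procedure* we mean a family $(\tau_w,\tilde f_w)$, where $\tau_w$ is a stopping time and $\tilde f_w$ is any $L^2$-valued estimate based on $X_1,\ldots,X_{\tau_w}$. Let $\mathcal D$ be the set of compactly supported $C^2$ densities. Call $\rho:[1,\infty)\to(0,\infty)$ *regular* if $\rho(m)$ is nonincreasing and $m\rho(m)$ is nondecreasing, and put
$$\mathcal F_\rho=\{f:\beta_f(m)^{1/2}=O(\rho(m)/m)\}.$$
Every such class contains $\mathcal D$.

**Theorem 2.** (i) *Suppose that a procedure satisfies $\tau_w/n_w^*\to1$ in probability for every density in $\mathcal D$. Then there are a compactly supported $C^1$ density $f$ and a sequence $w_i\to0$ such that, under $f$,*
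$$\tau_{w_i}/n_{w_i}^*\to0\quad\text{and}\quad\|\tilde f_{w_i}-f\|^2/w_i\to\infty\qquad\text{in probability}. \tag{1.9}$$

(ii) *Suppose that the convergence on $\mathcal D$ is almost sure. If $\rho$ is regular and $\limsup_{m\to\infty}\rho(m)\log\log m=\infty$, then $f$ can be chosen in $\mathcal F_\rho$.*

Call a procedure *efficient* on a class if the analogues of (1.5)–(1.8) hold for each density in the class. The two theorems give the following at once.

**Corollary.** *Let $K$ be as in* (A) *and let $\rho$ be regular. An efficient procedure on $\mathcal F_\rho$ exists if and only if $\rho(m)=O(1/\log\log m)$. An efficient procedure on the densities in $H^s$, $s>0$, exists if and only if $s>1$. Whenever one exists,* (1.4) *is efficient.*

The closest work beyond Martinsek's is that of Efromovich (1989, 1995, 2004) on the minimax mean stopping time for an assigned MISE over Sobolev classes. Efromovich (1995) showed that sharp adaptation to an unknown smoothness $\alpha$ is possible exactly when $\alpha$ is confined to a range $\alpha_0<\alpha\le2\alpha_0$. The same factor of two governs adaptive $L^2$ confidence sets [Robins and van der Vaart (2006), Bull and Nickl (2013)]. It reappears in the corollary, where the critical smoothness is half the order of the kernel.

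The benchmarks in those papers are worst cases over classes. Here the benchmark is the exact sample size (1.2) for the individual density, and the failure (1.9) occurs at one fixed density. The iterated logarithm in the lower bound comes from averaging over resolution levels, as in Spokoiny's (1996) work on adaptive testing.

In other directions, Kundu and Martinsek (1997) studied stopping rules for the $L^1$ error. For nonrandom sample sizes, van Eeden (1985) expanded the MISE for nonsmooth densities, and Kabgani and Lotfian (2026) treated plug-in bandwidths when $f''$ is a weak derivative.

**Remark 2.** All limits are for fixed $f$, and the constant 100 is chosen for convenience in the proof rather than for practical use. If only convergence in probability or in mean is required in (1.5)–(1.8), Theorem 2(i) shows that the Sobolev threshold is still $s=1$. We do not determine whether the iterated logarithm is needed in that case.

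Theorems 1 and 2 are proved in Sections 2 and 3, respectively.

## 2. Proof of Theorem 1

The stopping time enters only after five lemmas. Assume (A) or (B), and let $c,C$ denote positive constants that may depend on $f$ and $K$. The density is bounded in both cases. Indeed, under (A),
$$\int_{m<|t|\le2m}|\varphi|\le C\{m\beta(m)\}^{1/2}\le Cm^{-1/2},$$
so $\varphi$ is integrable.

Put $G=2\hat K-\hat K^2$. We have $1-\hat K(t)\sim k_2t^2/2$ at the origin, $\hat K(t)<1$ for $t\ne0$, and $\hat K(t)\to0$ at infinity. Therefore
$$1-G(t)\asymp\min(1,t^4),\qquad B(m)=\frac1{2\pi}\int\{1-G(t/m)\}|\varphi(t)|^2dt\asymp\beta(m), \tag{2.1}$$
for all $t$ and $m>0$, with constants depending only on $K$.

For real $x>0$ define
$$r(x,m)=B(m)+\kappa m/x,\qquad R(x)=\inf_{m>0}r(x,m).$$
The function $B$ is continuous and positive, with limits $S$ at $0$ and $0$ at infinity. Hence $R(x)\downarrow0$, and for large $x$ the infimum is attained at some $m_x$, with $m_x\to\infty$ and $m_x/x\to0$. Write $v(x)=\kappa m_x/x$ for the variance part of $R(x)$.

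For $y\ge x$, evaluation of $r(y,\cdot)$ at $m_x$ gives the second inequality in
$$(x/y)R(x)\le R(y)\le R(x)-(1-x/y)v(x), \tag{2.2}$$
and the first is clear. The optimality of $m_x$ gives
$$B(m_x)-B(\lambda m_x)\le\lambda v(x)\qquad(\lambda>0). \tag{2.3}$$
Since $B(m)\ge cm^{-4}$ for $m\ge1$, we also have, for large $x$,
$$R(x)\ge cx^{-4/5}. \tag{2.4}$$

The bias $B$ need not be monotone, but for the kernels in (A) it decreases after a suitable averaging.

**Lemma 1.** *If $K$ is as in* (A), *there is a positive random variable $\lambda$ with $E\lambda<\infty$ such that*
$$B(m)-EB(\lambda m)\ge cm^{-4}\int_{|t|\le m}t^4|\varphi(t)|^2dt\qquad(m>0).$$

*Proof.* For $1\le q<\gamma$, let $Y_q$ have density $c_qu^{q-1}e^{-u^2/2}$ on $(0,\infty)$, and put $H_q(x)=EG(xY_q)$. If $\xi,\xi'$ are independent with density $K$, then
$$H_1(x)=2Ee^{-x^2\xi^2/2}-Ee^{-x^2(\xi+\xi')^2/2}\ge Ee^{-x^2\xi^2/2}\ge\frac c{1+x}.$$
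The first inequality holds because a convolution of symmetric unimodal functions is largest at zero. The second follows from $P(|\xi|\le y)\ge c\min(y,1)$.

Now
$$x^qH_q(x)=c_q\int_0^\infty G(u)u^{q-1}e^{-u^2/(2x^2)}du,\qquad|G(u)|\le C(1+|u|)^{-\gamma}.$$
By dominated convergence, $(1+x)^qH_q(x)$ extends continuously to $(q,x)\in[1,\gamma)\times[0,\infty]$. It is positive when $q=1$. By compactness we can fix $q\in(1,\gamma)$ such that $H_q(x)\ge c(1+x)^{-q}$ for all $x\ge0$.

Take $\lambda=L/Y_q$, with $L$ a large constant. Then $E\lambda<\infty$ because $q>1$, and $EG(t/\lambda)=H_q(|t|/L)$. By (2.1),
$$1-G(t)\ge c_1\min(1,t^4),\qquad1-H_q(x)\le C_1x^4 .$$
Choose $\varepsilon>0$ with $C_1\varepsilon^4\le c_1/2$, and let $L\ge1/\varepsilon$. For $|t|\le\varepsilon L$,
$$H_q(|t|/L)-G(t)\ge\tfrac12c_1\min(1,t^4).$$
For $|t|>\varepsilon L$ and $L$ large enough,
$$H_q(|t|/L)-G(t)\ge\{c(1+1/\varepsilon)^{-q}L^q-C\}|t|^{-q}\ge0 .$$
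Replace $t$ by $t/m$ and integrate against $|\varphi(t)|^2$. □

The errors of $\hat R_n$ will be expressed through
$$\zeta_n=(\log n)^4\{R(n)/n\}^{1/2},\qquad e_n=\min_{j/5\le k\le j}\big\{B(2^k)+n^{-1}(2^k\ell_{jk})^{1/2}\big\}.$$

**Lemma 2.** *For large $n$, $v(n)\ge cn^{-4/5}$. Moreover, $\zeta_n+e_n=o(v(n))$.*

*Proof.* Suppose first that (B) holds. Iterating it and using (2.1), we find $\delta>0$ such that
$$B(m')\le C(m/m')^\delta B(m)\qquad\text{for }m'\ge m\text{ and }m\text{ large}. \tag{2.5}$$
Thus $B(\lambda m_n)\le B(m_n)/2$ for a large constant $\lambda$, and (2.3) gives $R(n)\le Cv(n)$. By (2.4), $v(n)\ge cn^{-4/5}$ and $m_n\ge cn^{1/5}$. Consequently
$$\zeta_n\le C(\log n)^4m_n^{1/2}/n=o(v(n)).$$
Also, (2.5) implies $R(n)=O(n^{-\delta/(1+\delta)})$, so $m_n=O(n^{1/(1+\delta)})$. The integer $k$ with $2^k\le m_n\log n<2^{k+1}$ therefore lies in $[j/5,j]$ for large $n$. For this $k$, (2.5) gives $B(2^k)=o(B(m_n))=o(v(n))$, and
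$$n^{-1}(2^k\ell_{jk})^{1/2}\le C(\log n)^{3/2}m_n^{1/2}/n=o(v(n)).$$

Now suppose that (A) holds. We may assume $\theta=\infty$, since otherwise (B) holds. Lemma 1 and (2.3) yield
$$m_n^5/n\ge c\int_{|t|\le m_n}t^4|\varphi(t)|^2dt\to\infty,$$
so that $n^{4/5}v(n)\to\infty$. It is thus enough to show $\zeta_n+e_n=O(n^{-4/5})$.

Since $B(m)=O(m^{-2})$, we have $R(n)=O(n^{-2/3})$ and $\zeta_n=O((\log n)^4n^{-5/6})$. To bound $e_n$, take $2^k\asymp n^{2/5}/\log\log n$. Then $\ell_{jk}=\log j\asymp\log\log n$ for large $n$, and both terms in $e_n$ are $O(n^{-4/5})$. □

We use the following inequality of Houdré and Reynaud-Bouret (2003), Theorem 3.4; see also Giné and Nickl (2016), Theorem 3.4.8. Let $H$ be bounded and symmetric, with $EH(x,X_1)=0$ for all $x$. Put
$$\sigma^2=EH^2(X_1,X_2),\qquad b^2=\sup_xEH^2(x,X_1),\qquad a=\sup|H|,$$
and let $d$ be the norm of $H$ as an operator on $L^2(f\,dx)$. There is an absolute constant $c_0$ such that, for $u>0$,
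$$P\Big(\Big|\sum_{i<l\le n}H(X_i,X_l)\Big|>2n\sigma u^{1/2}+c_0\{ndu+n^{1/2}bu^{3/2}+au^2\}\Big)\le6e^{-u}.$$

Let $H_m$ now denote the degenerate part in the Hoeffding decomposition of $W_m(x-y)$, and put
$$Z_n(m)=\sum_{i<l\le n}H_m(X_i,X_l),\qquad D_n(m)=\frac{2Z_n(m)}{n(n-1)} .$$
The density of $X_1-X_2$ is bounded by $S$, and $\|W\|^2\le9\kappa$, so $\sigma^2\le9\kappa Sm$. Young's inequality gives $d\le3\|f\|_\infty$. Since $|W_m*f|\le3\|f\|_\infty$, we have $a+b^2\le Cm$ for $m\ge1$. Hence
$$P\Big(|Z_n(m)|>6n(\kappa Smu)^{1/2}+C\{nu+(nm)^{1/2}u^{3/2}+mu^2\}\Big)\le6e^{-u}. \tag{2.6}$$
In particular, for $1\le m\le n$ and $u\ge1$,
$$P(|Z_n(m)|>Cnm^{1/2}u^2)\le6e^{-u}. \tag{2.7}$$
The same bounds hold with $K*K$ in place of $W$.

Write $\bar P_n\chi=n^{-1}\sum_{i\le n}\{\chi(X_i)-E\chi(X_i)\}$ and $S_n=S+2\bar P_nf$. The random term in $S_n$ is larger than the error we can tolerate, but it will cancel between $CV_n$ and $\hat S_n$.

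**Lemma 3.** *There are events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-A})$ for every $A$, on which the following hold for large $n$ and all $m\in\mathcal M_n$:*
$$|U_n(m)-S_n+B(m)-D_n(m)|\le C(\log n)^2\{(B(m)/n)^{1/2}+1/n\}, \tag{2.8}$$
$$|CV_n(m)+S_n-r(n,m)|+|I_n(m)-r(n,m)|\le C(\log n)^4\{r(n,m)/n\}^{1/2}, \tag{2.9}$$
$$S\le1+|U_n(n)|\le S+2. \tag{2.10}$$

*Proof.* Put $b_m=K_m*f-f$ and $\chi_m=K_m*b_m-b_m$. Then $W_m*f=f-\chi_m$, and the Hoeffding decomposition reads
$$U_n(m)=S_n-B(m)-2\bar P_n\chi_m+D_n(m).$$
Let $H'_m$ be the degenerate part of $(K*K)_m(x-y)$. Expansion of the square gives
$$I_n(m)=B(m)+2\bar P_n(K_m*b_m)+n^{-2}\sum_{i,l\le n}H'_m(X_i,X_l),$$
where $H_m'(x,x)=\kappa m+O(1)$ uniformly in $x$ and $m$.

Both $\chi_m$ and $K_m*b_m$ have $L^2$ norm at most $2B(m)^{1/2}$ and supremum norm at most $4\|f\|_\infty$. Apply Bernstein's inequality to these functions and to $f$. Apply (2.7) to the off-diagonal sums of $H_m$ and $H'_m$. In each application take $u=(\log n)^2$, and let $\Omega_n$ be the event that all $O(n^2)$ resulting bounds hold.

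On $\Omega_n$, the terms $\bar P_n\chi_m$ and $\bar P_n(K_m*b_m)$ are bounded by the right side of (2.8). The normalized off-diagonal sums are at most $C(\log n)^4m^{1/2}/n$ in absolute value, and $|\bar P_nf|\le C(\log n)^2n^{-1/2}$. This proves (2.8) and (2.9). It also shows that $U_n(n)=S+o(1)$ on $\Omega_n$, which gives (2.10). □

The terms $D_n(2^k)$ need a finer bound, with no powers of $\log n$ to spare. Put
$$p_{nk}=\frac{100}n(\kappa S2^k\ell_{jk})^{1/2},\qquad\Delta_n=\max_{j/5\le k\le j}(|D_n(2^k)|-p_{nk})_+,\qquad\Delta_j^*=\max_{2^j\le n<2^{j+1}}\Delta_n .$$

**Lemma 4.** *For large $j$ and every $p\ge2$,*
$$P(\Delta_j^*>0)\le Cj^{-2},\qquad E(\Delta_j^*)^p\le C_p\,j^{-3}2^{-4jp/5}.$$

*Proof.* Fix $k\in[j/5,j]$, and put $M=2^k$, $\nu=2^{j+1}$, $\ell=\ell_{jk}$ and $y=7(6\kappa S\ell)^{1/2}$. The sequence $Y_n=Z_n(M)/(\nu M^{1/2})$, $n\le\nu$, is a martingale. By (2.7), each moment of $Y_\nu$ is bounded uniformly in $j$ and $k$.

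Use (2.6) with $n=\nu$ and $u=6\ell=O(j^2)$. The ratio of the second term of the threshold to the first is at most
$$C\{(u/M)^{1/2}+u\nu^{-1/2}+M^{1/2}u^{3/2}/\nu\},$$
which tends to zero uniformly in $k$. Thus $P(|Y_\nu|>y)\le6e^{-6\ell}$ for large $j$. Doob's inequality for the submartingale $(|Y_n|-y)_+$, followed by the Cauchy–Schwarz inequality, gives
$$E\max_{n\le\nu}(|Y_n|-y)_+^p\le C_p(EY_\nu^{2p})^{1/2}P^{1/2}(|Y_\nu|>y)\le C_pe^{-3\ell}. \tag{2.11}$$

For $2^j\le n<\nu$ and $j$ large, we have $|D_n(M)|\le5M^{1/2}|Y_n|/n$ and $5M^{1/2}(y+1)/n\le p_{nk}$. Therefore
$$(|D_n(M)|-p_{nk})_+\le5\cdot2^{k/2-j}(|Y_n|-y-1)_+ .$$
Since $e^{-3\ell}\le j^{-3}$, Markov's inequality, (2.11) and summation over $k$ prove the first assertion. For the second, (2.11) gives
$$E(\Delta_j^*)^p\le C_p\,j^{-3}2^{-4jp/5}\sum_k2^{p(k-2j/5)/2}e^{-3(k-2j/5)_+^2},$$
and the sum is bounded uniformly in $j$. □

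**Lemma 5.** *For large $n$, on $\Omega_n$,*
$$R(n)-C(\zeta_n+e_n)-\Delta_n\le\hat R_n\le R(n)+C\zeta_n+\Delta_n, \tag{2.12}$$
$$|I_n(\hat m_n)/R(n)-1|\le\varepsilon_n, \tag{2.13}$$
*where $\varepsilon_n\to0$ is nonrandom.*

*Proof.* Differentiating (2.1) and using the bound on $t\hat K'(t)$, we get $|B'(m)|\le C/m$. Since $m_n\in[1,n]$ for large $n$,
$$\min_{m\in\mathcal M_n}r(n,m)=R(n)+O(1/n).$$
The right side of (2.9) is $L_nr(n,m)^{1/2}$, where $L_n=C(\log n)^4n^{-1/2}=o(R(n)^{1/2})$ by (2.4). The functions $r\pm L_nr^{1/2}$ are increasing on $r\ge R(n)$ for large $n$. Hence
$$|CV_n(\hat m_n)+S_n-R(n)|\le C\zeta_n. \tag{2.14}$$
Applying (2.9) at $\hat m_n$ now shows first that $r(n,\hat m_n)=R(n)(1+o(1))$, and then that (2.13) holds.

For $M=2^k$, the right side of (2.8) is at most $B(M)+C(\log n)^4/n\le B(M)+C\zeta_n$. Consequently
$$-2B(M)-C\zeta_n-p_{nk}-\Delta_n\le U_n(M)-S_n\le C\zeta_n+p_{nk}+\Delta_n .$$
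By (2.10), $p_{nk}\le\operatorname{pen}_n(k)\le Cp_{nk}$. Subtracting the penalty and maximizing over $k$, we obtain
$$-C(\zeta_n+e_n)-\Delta_n\le\hat S_n-S_n\le C\zeta_n+\Delta_n .$$
Together with (2.14), this proves (2.12). □

**Proof of Theorem 1.** Write $N=n_w^*$ and $T=T_w$. By (1.1) and (1.2), $N\to\infty$ as $w\to0$, and
$$R(N)-S/N\le w<R(N-1). \tag{2.15}$$
With (2.2) and (2.4), this gives $R(N)/w\to1$ and $N\ge cw^{-5/4}$. In particular, $N/n_0(w)\to\infty$.

Fix $\varepsilon\in(0,1)$ and let $w$ be small. If $n_0(w)\le n\le(1-\varepsilon)(N-1)$, then (2.2) and (2.15) give $R(n)>w+\varepsilon v(n)$. By (2.12) and Lemma 2,
$$\hat R_n>w\quad\text{on }\Omega_n\cap\{\Delta_n=0\}. \tag{2.16}$$
If instead $n\ge(1+\varepsilon)N$, then $\zeta_n\le\zeta_N=o(v(N))$, and
$$R(n)\le w+S/N-\frac{\varepsilon}{1+\varepsilon}v(N).$$
So (2.12) and Lemma 2 give, for some $c_\varepsilon>0$,
$$\hat R_n\le w-c_\varepsilon N^{-4/5}+\Delta_n\quad\text{on }\Omega_n. \tag{2.17}$$

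By Lemmas 3 and 4 and the Borel–Cantelli lemma, almost surely $\Omega_n\cap\{\Delta_n=0\}$ occurs for all large $n$. Since $n_0(w)\to\infty$, (2.16) and (2.17) prove (1.5). By (2.2) it follows that $R(T)/R(N)\to1$ a.s., and (1.7) then follows from (2.13).

For $n\ge2N$, (2.17) and Lemmas 3 and 4 yield, for every $p\ge2$,
$$P(T>n)\le P(\Omega_n^c)+P(\Delta_n\ge cN^{-4/5})\le C_p(N/n)^{4p/5}.$$
All moments of $T/N$ are therefore bounded as $w\to0$, and (1.6) follows from (1.5).

For (1.8), it likewise suffices to bound all moments of $I_T(\hat m_T)/w$. On $\{T=n\}\cap\Omega_n$, (2.12) and Lemma 2 give $R(n)/2-\Delta_n\le w$, while (2.13) gives $I_n(\hat m_n)\le2R(n)$. In all cases $I_n(\hat m_n)\le2\kappa n+2S$. Thus, with $n_0=n_0(w)$,
$$I_T(\hat m_T)\le4w+4\sup_{n\ge n_0}\Delta_n+C\sum_{n\ge n_0}n\,1_{\Omega_n^c}.$$
By Lemma 3, the last term has $L^p$ norm $o(w)$. By Lemma 4,
$$E\sup_{n\ge n_0}\Delta_n^p\le C_p\,n_0^{-4p/5}(\log n_0)^{-3}=o(w^p).$$
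This proves (1.8). □

## 3. Proof of Theorem 2

We first construct a perturbation that defeats the procedure at one value of $w$, and then superpose infinitely many perturbations. For $g\in L^1\cap L^2$, define $\beta_g$ from the Fourier transform of $g$ in the same way as $\beta_f$. Then $\beta_g(m)^{1/2}$ is a seminorm in $g$, bounded by $\|g\|$ and, if $g\in H^2$, by $m^{-2}\|g''\|$. Relation (2.1) holds for every square integrable density.

**Lemma 6.** *Assume the hypothesis of part* (i) *or part* (ii) *of Theorem 2. Let $f_0\in\mathcal D$ equal $1/2$ on an interval $Q$, and let $A\ge1$ and $0<\varepsilon<1/2$. There exist $w\in(0,\varepsilon)$, a positive integer $n$, a number $\mu\ge(1+nw)/\varepsilon$, and a $C^2$ function $g$ supported in $Q$ such that*
$$\int g=0,\qquad\|g\|^2=Aw,\qquad\|g\|_\infty+\|g'\|_\infty\le\varepsilon, \tag{3.1}$$
$$P_{f_0+g}\big(\tau_w\le n,\ \|\tilde f_w-f_0-g\|>\|g\|/4\big)\ge1-\varepsilon, \tag{3.2}$$
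$$\beta_{f_0+g}(\mu)^{1/2}\ge\|g\|/2. \tag{3.3}$$
*Under the hypothesis of* (ii) *we may also require*
$$\beta_g(m)^{1/2}\le\varepsilon\rho(m)/m\qquad(m\ge1). \tag{3.4}$$

*Proof.* By (1.3), there is $C_0$ such that $2n_w^*(f_0)\le\lfloor C_0w^{-5/4}\rfloor$ for small $w$. Put $\Gamma=4C_0^2A^{5/2}/|Q|$. We let an integer $J$ tend to infinity, and choose a set $\mathcal K$ of levels and a number $\eta$ as follows.

- In case (i), $\mathcal K=\{J\}$ and $\eta>0$ is a sufficiently small constant.
- In case (ii), $\mathcal K=\{J+1,\ldots,2J\}$ and $\eta=\Gamma/\log J$. Here $J$ runs through a sequence along which $\rho(4^J)\log J\to\infty$. Such a sequence exists because $\rho$ is nonincreasing and $\limsup\rho(m)\log\log m=\infty$.

Let $\psi$ be a compactly supported $C^2$ orthonormal wavelet [Daubechies (1988)]. The functions $\psi_{kl}(x)=2^{k/2}\psi(2^kx-l)$ are orthonormal and have integral zero. For large $k$, the number $N_k$ of them supported in $Q$ is at least $|Q|2^{k-1}$. For $k\in\mathcal K$ and $\xi\in\{-1,1\}^{N_k}$, put
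$$a_k=\eta^24^{-k},\qquad w_k=a_k/A,\qquad n_k=\lfloor C_0w_k^{-5/4}\rfloor,\qquad g_{k\xi}=(a_k/N_k)^{1/2}\sum_l\xi_l\psi_{kl},$$
where the sum is over those $N_k$ functions.

We first check the deterministic assertions for $g=g_{k\xi}$, $w=w_k$ and $n=n_k$. We have $\|g\|^2=a_k$. Let $g^{(-1)}$ be the compactly supported primitive of $g$. Since the supports at one level have bounded overlap,
$$\|g\|_\infty\le C\eta2^{-k},\qquad\|g'\|_\infty\le C\eta,\qquad\|g''\|\le C4^k\|g\|,\qquad\|g^{(-1)}\|\le C2^{-k}\|g\|,$$
with $C$ depending only on $\psi$ and $Q$. This gives (3.1), and $f_0+g$ is a density.

Take $\mu=2^{3k/4}$. Then $1+nw=O((2^k/\eta)^{1/2})=o(\mu)$. Also
$$\beta_g(\mu)\ge\|g\|^2-\mu^2\|g^{(-1)}\|^2=a_k(1-o(1)),\qquad\beta_{f_0}(\mu)=O(2^{-3k})=o(a_k),$$
which gives (3.3) for large $J$.

In case (ii), $\eta=o(\rho(2^k))$ uniformly in $k\in\mathcal K$, and
$$\beta_g(m)^{1/2}\le C\eta2^{-k}\min\{1,(2^k/m)^2\}.$$
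So (3.4) follows for $m\le2^k$ because $\rho$ is nonincreasing, and for $m>2^k$ because $m\rho(m)$ is nondecreasing.

It remains to find $(k,\xi)$ satisfying (3.2). Write $P_0$ and $P_{k\xi}$ for the laws under $f_0$ and $f_0+g_{k\xi}$. The likelihood ratio for the first $n_k$ observations is
$$L_{k\xi}=\prod_{i\le n_k}\{1+2g_{k\xi}(X_i)\}.$$
Let $L_k$ be its average over $\xi$, and let $\bar L$ be the average of $L_k$ over $k\in\mathcal K$. We have
$$E_0L_{k\xi}L_{k'\xi'}=\Big(1+2\int g_{k\xi}g_{k'\xi'}\Big)^{\min(n_k,n_{k'})}.$$
Hence $E_0L_kL_{k'}=1$ for $k\ne k'$, and
$$E_0L_k^2\le\{\cosh(2n_ka_k/N_k)\}^{N_k}\le\exp(2n_k^2a_k^2/N_k)\le e^{\Gamma/\eta}.$$
Thus $E_0\bar L^2$ is bounded as $J\to\infty$: by $e^{\Gamma/\eta}$ in case (i), and by 2 in case (ii).

Let $F=\bigcup_{k\in\mathcal K}\{\tau_{w_k}>n_k\}$. Then $P_0(F)\to0$, by convergence in probability in case (i) and by almost sure convergence in case (ii). The event $\{\tau_{w_k}>n_k\}$ depends only on the first $n_k$ observations. Therefore
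$$\operatorname*{ave}_k\operatorname*{ave}_\xi P_{k\xi}(\tau_{w_k}>n_k)\le E_0\bar L1_F\le\{E_0\bar L^2\,P_0(F)\}^{1/2}\to0. \tag{3.5}$$

Next let
$$F_{k\xi}=\{\tau_{w_k}\le n_k,\ \|\tilde f_{w_k}-f_0-g_{k\xi}\|\le a_k^{1/2}/4\},$$
which also depends only on the first $n_k$ observations. If $F_{k\xi}$ and $F_{k\xi'}$ both occur, then $\|g_{k\xi}-g_{k\xi'}\|^2\le a_k/4$, so $\xi$ and $\xi'$ differ in at most $N_k/16$ coordinates. By Hoeffding's inequality, a Hamming ball of this radius contains at most a fraction $e^{-N_k/3}$ of the sign vectors. Hence $\operatorname{ave}_\xi P_0(F_{k\xi})\le e^{-N_k/3}$.

Since $E_0L_{k\xi}^2\le e^{2n_ka_k}$ and $n_ka_k=o(N_k)$, the Cauchy–Schwarz inequality gives
$$\operatorname*{ave}_\xi P_{k\xi}(F_{k\xi})\le\exp(n_ka_k-N_k/6)\to0, \tag{3.6}$$
uniformly in $k\in\mathcal K$. By (3.5) and (3.6), some pair $(k,\xi)$ satisfies (3.2) when $J$ is large. □

**Proof of Theorem 2.** Start with $f_0\in\mathcal D$ equal to $1/2$ on $[0,1]$. At step $i\ge1$, apply Lemma 6 to $f_{i-1}$ with $Q=[2^{-i},2^{1-i}]$, $A=i$ and $\varepsilon=\varepsilon_i\le2^{-i-1}$. This yields $w_i,n_i,\mu_i$ and $g_i$. The density $f_i=f_{i-1}+g_i$ belongs to $\mathcal D$ and equals $1/2$ on $[0,2^{-i}]$, so the construction can continue. Choose the $\varepsilon_i$ successively so small that, for every $i$,
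$$\sum_{l>i}\varepsilon_l\le\min\{\|g_i\|/8,\ 1/(in_i)\}. \tag{3.7}$$

By (3.1), $f=f_0+\sum_ig_i$ is a compactly supported $C^1$ density. In case (ii), (3.4) and the triangle inequality give $f\in\mathcal F_\rho$.

Both the $L^1$ and the $L^2$ norm of $f-f_i$ are bounded by the right side of (3.7). In particular, the laws of $(X_1,\ldots,X_{n_i})$ under $f$ and $f_i$ differ by at most $1/i$ in total variation. Hence (3.2) implies
$$P_f\big(\tau_{w_i}\le n_i,\ \|\tilde f_{w_i}-f\|^2>iw_i/64\big)\ge1-\varepsilon_i-1/i\to1. \tag{3.8}$$
This proves the second assertion in (1.9).

Finally, (3.3) and (3.7) give $\beta_f(\mu_i)\ge iw_i/16$. Since $\beta_f$ is nonincreasing, (2.1) shows that for large $i$ the squared bias under $f$ satisfies $B(m)\ge2w_i$ for all $m\le\mu_i$. For $m>\mu_i$, (1.1) gives $EI_n(m)\ge(\kappa\mu_i-S)/n$. Therefore, for large $i$,
$$n_{w_i}^*\ge\frac{\kappa\mu_i-S}{w_i}\ge\frac{\kappa n_i}{2\varepsilon_i}.$$
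Together with (3.8), this proves the first assertion in (1.9). □
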